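\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amsfonts}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{\LARGE \bf Finite Information States with Optimal Error Exponents\\ for a Team of Two Agents with Nested Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}

\begin{abstract}
We study a finite team of two agents in which agent $1$ knows everything that agent $2$ knows and the hidden state has $d\ge2$ values. Optimal strategies can be based on agent $2$'s belief about agent $1$'s belief, which lies in an infinite-dimensional space. We ask how far this belief can be compressed by a rule that is independent of the dynamics, the sensors, and the cost. For a fixed horizon and bounded costs, we determine the worst-case loss of every such rule up to a constant factor. We then construct a rule with $N$ atoms and $O(N\log N)$ bits whose loss is $O(N^{-2/(d-1)})$, which doubles the exponent of a fixed grid, and we give a dynamic program on the resulting finite set. If agent $2$ keeps $N$ conditional expectations instead, the best exponent is $3/(2d-2)$ for $d\le4$ and $1/(d-2)$ for $d\ge4$. These exponents are optimal over teams whose sensor noises may be correlated.
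\end{abstract}

\section{Introduction}

In a team, several agents with different information act to minimize one cost \cite{radner}. How much an agent has to remember depends on the \textit{information structure} \cite{survey}. With classical information, a probability vector on the states is enough. With non-classical information, the common information approach \cite{common} leads to a dynamic program (DP) whose state is a distribution of all the data that have not been shared. If such data accumulate, this distribution grows with time.

This paper concerns the \textit{nested information structure}, where the memory of agent $2$ is part of the memory of agent $1$. Dave and Malikopoulos \cite{source} proved that there are optimal strategies in which agent $2$ uses only her information state, and agent $1$ uses that state and her own belief. They also derived a DP. The domain of their strategies grows with time, and they suggested looking for approximately optimal, time-invariant strategies. A time-invariant domain is obtained from the \textit{second-order belief}, that is, the conditional law of agent $1$'s belief given agent $2$'s memory. This was shown by Xie, Dibangoye, and Buffet \cite{xie} and, in a more general model, by Dave, Venkatesh, and Malikopoulos \cite{accessible}, who also give an approximation with bounded loss. Related statistics appear in real-time coding \cite{coding} and in longer hierarchies \cite{peralez}. The number of atoms of the second-order belief can still grow exponentially with time. Approximate information states \cite{ais,kao} bound the loss of a given compression, and \cite{macdermed} computes compressions for a given cost. Memory limits for a single agent are studied in \cite{kutay}. To our knowledge, the best possible compression of the second-order belief has not been determined.

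We strengthen the structural result and the DP of \cite{source,xie,accessible} while keeping their separation of estimation from control. The second-order belief is replaced by a \textit{summary} that is chosen knowing only the number $d$ of states. Theorem~\ref{thm:structure} gives the worst-case loss of an arbitrary summary up to a factor that depends only on the horizon. The known structural result is the case of zero loss. For a fixed horizon and $m=d-1$, the best losses are as follows.
\begin{center}
\small
\begin{tabular}{ll}
\hline
Summary & Worst-case loss\\
\hline
\rule{0pt}{2.6ex}histogram on $N$ fixed cells & $N^{-1/m}$\\
$N$ conditional expectations, $d\le4$ & $N^{-3/(2m)}$\\
$N$ conditional expectations, $d\ge4$ & $N^{-1/(m-1)}$\\
$N$ atoms, stored in $O(N\log N)$ bits & $N^{-2/m}$\\
\hline
\end{tabular}
\end{center}
The first row is elementary and the others are our main results. The rates hold up to constants, except for a factor $\log^2N$ for conditional expectations with $d\ge4$. The last rate is attained by a DP with finitely many states and a deterministic recursive filter (Theorem~\ref{thm:dp}). Even a design tailored to the team cannot improve its exponent (Theorem~\ref{thm:lower}). All upper bounds hold in the model of \cite{source}. The lower bounds on the information of agent $2$ use correlated sensor noises.

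For \emph{one} concave function, the exponent $2/m$ is classical \cite{dudley}, and Kartowsky and Tal \cite{tal} attain it for mutual information by merging pairs of outputs. Separation requires a single merging that works for \emph{all} concave value functions. Theorem~\ref{thm:merge} provides one. Quadrature rules for convex functions with this exponent are known for Lebesgue measure \cite{katscher}. For $d\ge6$ they also follow for any measure from random sampling and the entropy bound of \cite{bronshtein}, but sampling does not give a deterministic filter.

Section II states the model. Section III proves the structural results, Section IV presents the DP, and Section V concludes. Two geometric proofs are placed in the appendices.

\section{Problem Formulation}

Time runs over $t=0,\dots,T$, and the state $X_t$ lies in $\mathcal X=\{1,\dots,d\}$ with $d\ge2$. Agent $k\in\{1,2\}$ observes $Y_t^k$ and then selects $U_t^k\in\mathcal U_t^k$, where
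\begin{equation}
X_{t+1}=f_t(X_t,U_t^{1:2},W_t),\qquad Y_t^k=h_t^k(X_t,V_t).
\end{equation}
All variables take finitely many values. The variables $X_0,W_0,V_0,W_1,V_1,\dots$ are independent and have known laws. The memories are
\begin{equation}
M_t^2=\{Y^2_{0:t},U^2_{0:t-1}\},\qquad M_t^1=\{Y^{1:2}_{0:t},U^{1:2}_{0:t-1}\}.
\end{equation}
A strategy profile $\boldsymbol g$ consists of laws $U_t^k=g_t^k(M_t^k)$. Its cost is
\begin{equation}
\mathcal J(\boldsymbol g)=\E^{\boldsymbol g}\Big[\sum_{t=0}^Tc_t(X_t,U_t^{1:2})\Big],\qquad 0\le c_t\le b_t.
\end{equation}
We write $\mathcal J^*$ for the minimum cost and call $\mathcal J(\boldsymbol g)-\mathcal J^*$ the \textit{loss} of $\boldsymbol g$. Let
\begin{equation}
R_t:=\sum_{\ell=t}^Tb_\ell,\qquad \Lambda:=\sum_{t=0}^TR_t=\sum_{t=0}^T(t+1)b_t.
\end{equation}
If all $b_t=1$, then $\Lambda=(T+1)(T+2)/2$. Throughout, $m:=d-1$ and $[N]:=\{1,\dots,N\}$. The letter $C$ denotes a positive constant that depends only on $d$ and may change between occurrences.

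\begin{remark}\label{rem:model}
The model of \cite{source} is the case in which the two sensors use independent components of $V_t$. Time-varying state sets can be embedded in the largest one. In our model any finite joint law of $(X_0,Y_0^{1:2})$ can occur: let $V_0$ list one random pair of observations for each state.
\end{remark}

Let $\mathcal P^1$ be the simplex of distributions on $\mathcal X$, and let $\mathcal P^2$ be the set of finitely supported distributions on $\mathcal P^1$. The information states are
\begin{equation}
\Pi_t^1:=\mathbb P^{\boldsymbol g}(X_t\in\cdot\mid M_t^1),\quad
\Pi_t^2:=\mathbb P^{\boldsymbol g}(\Pi_t^1\in\cdot\mid M_t^2).
\end{equation}
They depend on $\boldsymbol g$ only through the laws used before time $t$. The second-order belief $\Pi_t^2$ is a function of the information state of agent $2$ in \cite{source}.

\begin{definition}
A \textit{summary} is a map $\sigma$ from $\mathcal P^2$ to any set. A \textit{$\sigma$-profile} is a strategy profile of the form
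\begin{equation}\label{eq:form}
U_t^1=g_t^1\big(\Pi_t^1,\sigma(\Pi_t^2)\big),\qquad U_t^2=g_t^2\big(\sigma(\Pi_t^2)\big).
\end{equation}
For a given team, $\mathcal L(\sigma)$ is the least loss of a $\sigma$-profile.
\end{definition}

\begin{problem}
Given $d$ and a bound on the size of the summary, find $\sigma$ that makes the supremum of $\mathcal L(\sigma)$ as small as possible, where the supremum is over all teams with $d$ states, horizon $T$, and $b_t=1$.
\end{problem}

\section{Analysis}

\subsection{The Best Response of Agent $1$}

We begin by fixing the future behavior of agent $2$. The value functions of agent $1$ then belong to a class that does not depend on the team.

Let $\mathcal A$ be the set of functions
\begin{equation}
\alpha(v)=\min_{a\in E}a\cdot v,\qquad v\in\R^d_{\ge0},
\end{equation}
where $E\subset[0,1]^d$ is finite and nonempty. These functions are concave, positively homogeneous, and $1$-Lipschitz for $\|\cdot\|_1$. The set $\mathcal A$ is convex. For $\mu\in\mathcal P^2$, let $\mu[\alpha]:=\int\alpha\,d\mu$, and define
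\begin{equation}
D(\mu,\nu):=\sup_{\alpha\in\mathcal A}\big|\mu[\alpha]-\nu[\alpha]\big|\le1.
\end{equation}
This is a Bayesian version of Le Cam's distance between experiments \cite{lecam}.

When convenient, we drop the last coordinate and regard $\mathcal P^1$ as a subset of $[0,1]^m$. Each $\alpha\in\mathcal A$ then extends to $\R^m$ as a minimum of affine functions with gradients in $[-1,1]^m$. Conversely, a finite minimum of affine maps from $\mathcal P^1$ to $[0,1]$ belongs to $\mathcal A$. In particular, for a Euclidean unit vector $\omega\in\R^m$ and $|\tau|\le1$,
\begin{equation}\label{eq:ridge}
z\mapsto\tfrac12-\tfrac14(\omega\cdot z-\tau)_+\quad\text{belongs to }\mathcal A.
\end{equation}

\begin{definition}
A \textit{plan} $s$ of agent $2$ at time $t$ consists of an action $u(s)\in\mathcal U_t^2$ and, if $t<T$, a plan $s|y^2$ at time $t+1$ for each value $y^2$ of $Y^2_{t+1}$.
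\end{definition}

Let $Q_t(u,y)$ be the $d\times d$ matrix whose $(x',x)$ entry is the probability of $X_{t+1}=x'$ and $Y^{1:2}_{t+1}=y$, given $X_t=x$ and $U_t^{1:2}=u$. For a plan $s$ at time $t$, define
\begin{equation}\label{eq:alpha}
\alpha_{t,s}(v):=\min_{u^1}\Big\{c_t(\cdot,u)\cdot v+\sum_y\alpha_{t+1,s|y^2}\big(Q_t(u,y)v\big)\Big\},
\end{equation}
where $u=(u^1,u(s))$. Here and below, terms with time index $T+1$ are zero. Let
\begin{equation}
J_t^*(\mu):=\min_s\mu[\alpha_{t,s}].
\end{equation}
Equation \eqref{eq:alpha} is the recursion of Smallwood and Sondik \cite{sondik}, and the next lemma is standard (see also \cite{xie}).

\begin{lemma}\label{lem:plans}
1) We have $\alpha_{t,s}\in R_t\mathcal A$. Hence $|J_t^*(\mu)-J_t^*(\nu)|\le R_tD(\mu,\nu)$.

2) If a plan $S_t$ is a function of $M_t^2$ and $U_t^2=u(S_t)$, then
\begin{equation}\label{eq:step}
\E\,\alpha_{t,S_t}(\Pi_t^1)\le\E\,c_t+\E\,\alpha_{t+1,S_t|Y^2_{t+1}}(\Pi^1_{t+1}).
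\end{equation}
Equality holds if $U_t^1$ attains the minimum in \eqref{eq:alpha} at $v=\Pi_t^1$.

3) We have $\mathcal J^*\ge\E\,J_0^*(\Pi_0^2)$.
\end{lemma}

\begin{proof}
1) A sum of finite minima of linear functions is a finite minimum of linear functions. The matrices $Q_t(u,y)$ are nonnegative, and the columns of $\sum_yQ_t(u,y)$ sum to one. By backward induction, all coefficients lie in $[0,b_t+R_{t+1}]=[0,R_t]$.

2) The memory $M_t^1$ determines $S_t$ and both actions $u$. Given $M_t^1$, the observation $y$ has probability $\|Q_t(u,y)\Pi_t^1\|_1$, and $\Pi^1_{t+1}$ is the normalization of $Q_t(u,y)\Pi_t^1$. The claim follows from \eqref{eq:alpha} and homogeneity.

3) For any profile, let $S_t$ be the continuation of agent $2$'s strategy after $M_t^2$. Summing \eqref{eq:step} gives $\mathcal J(\boldsymbol g)\ge\E\,\Pi_0^2[\alpha_{0,S_0}]\ge\E\,J_0^*(\Pi_0^2)$.
\end{proof}

\subsection{A Structural Result for Arbitrary Summaries}

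We now show that one number governs the loss of a summary.

\begin{definition}
The \textit{resolution} of a summary is
$\rho(\sigma):=\sup\{D(\mu,\nu):\sigma(\mu)=\sigma(\nu)\}$.
\end{definition}

\begin{theorem}\label{thm:structure}
Let $\sigma$ be any summary.

1) Every team with $d$ states satisfies $\mathcal L(\sigma)\le2\Lambda\rho(\sigma)$.

2) For each $T$, the supremum of $\mathcal L(\sigma)$ over the teams of Section II with $d$ states and $b_t=1$ is at least $\rho(\sigma)/4$.
\end{theorem}

\begin{proof}
1) For each value $\theta$ of $\sigma$, fix $\mu_\theta$ with $\sigma(\mu_\theta)=\theta$, and a plan $s_t(\theta)$ that attains $J_t^*(\mu_\theta)$. We define the profile forward in time. Put $S_t:=s_t(\sigma(\Pi_t^2))$. Agent $2$ selects $u(S_t)$, and agent $1$ selects a minimizer in \eqref{eq:alpha} for $s=S_t$ and $v=\Pi_t^1$. This is a $\sigma$-profile. Passing from $\Pi_t^2$ to $\mu_\theta$ and back, part 1 of Lemma~\ref{lem:plans} gives
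\[
\Pi_t^2[\alpha_{t,S_t}]\le J_t^*(\Pi_t^2)+2R_t\rho(\sigma).
\]
Equality holds in \eqref{eq:step}, and $S_t|Y^2_{t+1}$ is a function of $M^2_{t+1}$. Therefore
\[
\E\,c_t+\E\,J^*_{t+1}(\Pi^2_{t+1})\le\E\,J_t^*(\Pi_t^2)+2R_t\rho(\sigma).
\]
Sum over $t$ and apply part 3 of Lemma~\ref{lem:plans}.

2) Suppose that $\sigma(\mu)=\sigma(\nu)$ and $\mu[\alpha]-\nu[\alpha]=\delta>0$, where $\alpha$ is defined by the set $E$. Use Remark~\ref{rem:model} to build the following team. A fair coin $Y_0^2$ selects $\mu$ or $\nu$. The observation $Y_0^1\in\mathcal P^1$ is drawn from the selected law, and $X_0$ is drawn from $Y_0^1$. Agent $1$ chooses $a\in E$. Agent $2$ chooses between the cost $a(X_0)$ and the constant cost $\bar c:=(\mu[\alpha]+\nu[\alpha])/2$. All later costs vanish. Then $\mathcal J^*=(\nu[\alpha]+\bar c)/2=\bar c-\delta/4$. Under a $\sigma$-profile, $U_0^2$ does not depend on the coin, so the cost is at least $\bar c$. Take the supremum over $\mu,\nu,\alpha$.
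\end{proof}

\begin{remark}\label{rem:minimal}
The identity summary has $\rho=0$, which recovers the structural results of \cite{source,xie,accessible} for this model. By \eqref{eq:ridge}, $D(\mu,\nu)=0$ implies that all one-dimensional projections of $\mu$ and $\nu$ agree, so $\mu=\nu$. Thus a summary is lossless for every team if and only if it is injective.
\end{remark}

\begin{remark}
Suppose that $\sigma(\mu)$ lists the masses of $N$ fixed cells that partition $\mathcal P^1$. Some cell contains two points at distance at least $C^{-1}N^{-1/m}$. Their point masses show that $\rho(\sigma)\ge C^{-1}N^{-1/m}$. A regular grid attains this order.
\end{remark}

\subsection{A Finite State for Agent $2$}

To improve on a grid, we let the cells depend on the second-order belief. Both agents know this belief, so both know the cells.

\begin{definition}
A \textit{table} is a finite family $p=(p_i)_{i\in\mathcal I}$ in $\R^d_{\ge0}$ with $\sum_i\|p_i\|_1=1$, that is, a joint law of a state and a label. For $q:\mathcal I\to[N]$, the \textit{merged table} $q_*p$ has entries $\sum_{i:q(i)=j}p_i$, $j\in[N]$.
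\end{definition}

A table induces the element of $\mathcal P^2$ that puts mass $\|p_i\|_1$ on $p_i/\|p_i\|_1$, and every element of $\mathcal P^2$ is induced by the table of its atoms. We apply $D$ and $J_t^*$ to tables through this correspondence. By homogeneity, $p[\alpha]=\sum_i\alpha(p_i)$.

For a pair $e=\{z,z'\}$ of points of $\mathcal P^1$, define its \textit{gap}
\begin{equation}
e(\alpha):=\alpha\Big(\frac{z+z'}2\Big)-\frac{\alpha(z)+\alpha(z')}2\ge0.
\end{equation}
In the next lemma, the pairs are chosen before $\alpha$.

\begin{lemma}\label{lem:pairs}
Any $n\ge2$ distinct points of $\mathcal P^1$ contain a family of at least $n/14$ disjoint pairs such that
\begin{equation}
\sum_ee(\alpha)\le Cn^{1-2/m}\qquad\text{for all }\alpha\in\mathcal A.
\end{equation}
\end{lemma}

\begin{proof}
See Appendix A.
\end{proof}

\begin{theorem}\label{thm:merge}
For every table $p$ and every $N\ge1$, there is a map $q^p:\mathcal I\to[N]$ such that
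\begin{equation}
D(p,q^p_*p)\le CN^{-2/m}.
\end{equation}
\end{theorem}

\begin{proof}
Since $D\le1$, we may assume $N\ge4$. We merge entries in rounds. A round starts by merging proportional entries and absorbing zero entries, which changes no value $p[\alpha]$. Let $n$ entries remain, and stop if $n\le N$.

Otherwise, at least $n/2$ entries have mass at most $2/n$. Apply Lemma~\ref{lem:pairs} to their normalizations, and merge each of the resulting pairs. A concave function on $[0,1]$ that vanishes at both ends is at most twice its value at $1/2$. Hence merging the entries $p_i,p_j$ of a pair $e$ increases $p[\alpha]$ by
\[
0\le\alpha(p_i+p_j)-\alpha(p_i)-\alpha(p_j)\le\frac4n\cdot2e(\alpha).
\]
The round therefore moves the table by at most $Cn^{-2/m}$ in the distance $D$, and it leaves at most $27n/28$ entries. The values of $n$ in the completed rounds exceed $N$ and decrease geometrically. Thus these distances sum to at most $CN^{-2/m}$.
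\end{proof}

Let $\mathcal K_N$ be the set of tables indexed by $[N]$ whose $dN$ coordinates are multiples of $1/(dN^3)$. Then
\begin{equation}
\log_2|\mathcal K_N|\le dN\log_2(dN^3+1).
\end{equation}
For each table $p$, fix $q^p$ and round the coordinates of $q^p_*p$ up or down while preserving their sum. This gives $\mathsf K(p)\in\mathcal K_N$ with
\begin{align}
\|q^p_*p-\mathsf K(p)\|_1&\le N^{-2},\label{eq:round}\\
D(p,\mathsf K(p))&\le\delta_N:=CN^{-2/m}.\label{eq:delta}
\end{align}
Applied to the table of atoms of $\mu$, the map $\mathsf K$ is a summary with resolution at most $2\delta_N$. By Theorem~\ref{thm:structure}, its loss is at most $4\Lambda\delta_N$ in every team.

\subsection{Conditional Expectations as a State for Agent $2$}

Another natural choice is to keep finitely many averages of $\Pi_t^1$. Histograms, interpolation weights, and moments are all of this kind.

\begin{definition}
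A \textit{linear summary of dimension $N$} has the form $\sigma(\mu)=\int\varphi\,d\mu$, where $\varphi:\mathcal P^1\to\R^N$ is bounded and Borel. Thus $\sigma(\Pi_t^2)=\E[\varphi(\Pi_t^1)\mid M_t^2]$.
\end{definition}

\begin{theorem}\label{thm:linear}
Let $N\ge2$, and let
\begin{equation}
\kappa:=\begin{cases}3/(2m),&m\le3,\\ 1/(m-1),&m\ge3.\end{cases}
\end{equation}

1) There is a linear summary of dimension $N$ with $\rho(\sigma)\le CN^{-\kappa}$ if $d\le3$, and $\rho(\sigma)\le CN^{-\kappa}\ln^2N$ if $d\ge4$.

2) Every linear summary of dimension $N$ has $\rho(\sigma)\ge C^{-1}N^{-\kappa}$.
\end{theorem}

\begin{proof}
See Appendix B.
\end{proof}

Theorem~\ref{thm:structure} turns both statements into bounds on the worst-case loss. Since $1/m<\kappa<2/m$, well-chosen conditional expectations have a better exponent than every histogram, and a worse exponent than $\mathsf K$.

\section{The Dynamic Program}

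A profile of the form \eqref{eq:form} still requires the exact $\Pi_t^2$ to be computed before it is summarized. In this section we remove that requirement. Agent $2$ stores only a table $P_t\in\mathcal K_N$. Agent $1$ stores $P_t$ and a label $I_t\in[N]$.

\subsection{The Value Functions}

A \textit{prescription} is a map $\gamma:[N]\to\mathcal U_t^1$. Given $p\in\mathcal K_N$, $\gamma$, $u^2$, and $y^2$, consider the vectors
\[
Q_t\big((\gamma(i),u^2),(y^1,y^2)\big)\,p_i,
\]
indexed by $(i,y^1)$. Let $r_t(y^2|p,\gamma,u^2)$ be their total mass. Let $\mathsf B_t(p,\gamma,u^2,y^2)$ be the table obtained by normalizing them, or the uniform table if the mass is zero. Also let
\[
\tilde c_t(p,\gamma,u^2):=\sum_ic_t(\cdot,\gamma(i),u^2)\cdot p_i.
\]
For $p\in\mathcal K_N$ and $t=T,\dots,0$, define
\begin{multline}\label{eq:dp}
J_t(p):=\min_{\gamma,u^2}\Big\{\tilde c_t(p,\gamma,u^2)\\
+\sum_{y^2}r_t(y^2|p,\gamma,u^2)\,J_{t+1}\big(\mathsf K(\mathsf B_t(p,\gamma,u^2,y^2))\big)\Big\}.
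\end{multline}

The associated profile $\boldsymbol g^N$ runs as follows. Let $B_0$ be the conditional law of $(X_0,Y_0^1)$ given $Y_0^2$, viewed as a table. Set $P_0=\mathsf K(B_0)$ and $I_0=q^{B_0}(Y_0^1)$. At time $t$, let $(\Gamma_t,U_t^2)$ be a fixed minimizer in \eqref{eq:dp} at $p=P_t$, and let $U_t^1=\Gamma_t(I_t)$. Then, with $B_{t+1}:=\mathsf B_t(P_t,\Gamma_t,U_t^2,Y_{t+1}^2)$,
\begin{equation}\label{eq:filter}
P_{t+1}=\mathsf K(B_{t+1}),\qquad I_{t+1}=q^{B_{t+1}}(I_t,Y^1_{t+1}).
\end{equation}
The set $\mathcal K_N$ depends only on $d$ and $N$. The update maps in \eqref{eq:filter} depend on neither the cost nor the horizon.

\subsection{Near-Optimality of the Dynamic Program}

We compare the value of the DP first with the optimal cost and then with the cost of $\boldsymbol g^N$.

\begin{lemma}\label{lem:value}
We have $\E\,J_0(P_0)\le\mathcal J^*+\Lambda\delta_N$.
\end{lemma}

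\begin{proof}
We show by backward induction that
\[
J_t(p)\le J_t^*(p)+\delta_N\sum_{\ell>t}R_\ell,\qquad p\in\mathcal K_N.
\]
Let $s$ attain $J_t^*(p)$ and put $u^2=u(s)$. Let $\gamma(i)$ attain the minimum in \eqref{eq:alpha} at $v=p_i$. Omitting the arguments $p,\gamma,u^2$, homogeneity gives
\begin{align*}
J_t^*(p)&=\tilde c_t+\sum_{y^2}r_t(y^2)\,\mathsf B_t(y^2)[\alpha_{t+1,s|y^2}]\\
&\ge\tilde c_t+\sum_{y^2}r_t(y^2)\,J^*_{t+1}\big(\mathsf K(\mathsf B_t(y^2))\big)-R_{t+1}\delta_N,
\end{align*}
where we used \eqref{eq:delta} and part 1 of Lemma~\ref{lem:plans}. Inserting $(\gamma,u^2)$ in \eqref{eq:dp} completes the induction. Finally, $B_0$ induces $\Pi_0^2$, so $J_0^*(P_0)\le J_0^*(\Pi_0^2)+R_0\delta_N$. Part 3 of Lemma~\ref{lem:plans} gives the result.
\end{proof}

\begin{lemma}\label{lem:couple}
We have $|\mathcal J(\boldsymbol g^N)-\E\,J_0(P_0)|\le\Lambda N^{-2}$.
\end{lemma}

\begin{proof}
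Consider an auxiliary system with one extra operation at each time, performed just before the agents act. The pair $(X_t,I_t)$ is passed through the transition kernel of a maximal coupling from $q_*^{B_t}B_t$ to $P_t$, using fresh randomness.

By induction on $t$, the conditional law of this pair given $Y^2_{0:t}$ is $q_*^{B_t}B_t$ before the operation and $P_t$ after it. Indeed, if the law after the operation is $P_t$, then Bayes' rule shows that $B_{t+1}$ is the conditional law of $(X_{t+1},I_t,Y^1_{t+1})$ given $Y^2_{0:t+1}$. It follows that $\tilde c_t$ and $r_t$ are the exact conditional cost and observation law of the auxiliary system. Its expected total cost is therefore $\E\,J_0(P_0)$.

By \eqref{eq:round}, each operation changes the pair with probability at most $N^{-2}$. Drive the true and auxiliary systems with the same initial state and noises. They agree until the first change, so their expected costs at time $t$ differ by at most $(t+1)b_tN^{-2}$.
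\end{proof}

\begin{theorem}\label{thm:dp}
For every team with $d$ states and every $N\ge1$, the profile $\boldsymbol g^N$ has the form
\begin{equation}
U_t^1=g_t^1(I_t,P_t),\qquad U_t^2=g_t^2(P_t)
\end{equation}
on the fixed finite domains $[N]\times\mathcal K_N$ and $\mathcal K_N$, and
\begin{equation}
\mathcal J(\boldsymbol g^N)-\mathcal J^*\le C\Lambda N^{-2/(d-1)}.
\end{equation}
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:value} and \ref{lem:couple}, using $N^{-2}\le N^{-2/m}$.
\end{proof}

\begin{remark}
Suppose that the system is time invariant, $T=\infty$, and $c_t=\beta^tc$ with $0\le c\le1$ and $0<\beta<1$. Then \eqref{eq:dp} describes a finite discounted Markov decision process, which has a stationary optimal policy. Lemma~\ref{lem:value} passes to the limit $T\to\infty$, and the coupling in Lemma~\ref{lem:couple} applies to that policy. We obtain time-invariant finite-state strategies with loss at most $C(1-\beta)^{-2}N^{-2/m}$.
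\end{remark}

The last result applies to all strategies, including those designed with full knowledge of the team.

\begin{theorem}\label{thm:lower}
For every $d\ge2$, $N\ge1$, and $T\ge0$, there is a team as in Section II, with $b_t=1$, in which a profile has loss at least $C^{-1}N^{-2/(d-1)}$ whenever either

1) for each realization of $M_T^2$, the action $U_T^1$ takes at most $N$ values, or

2) the action $U_T^2$ takes at most $2^N$ values.
\end{theorem}

\begin{proof}
Let $n=16N$, and fix a unit vector $w\in\R^d$ whose coordinates sum to zero. A grid in the relative interior of the simplex gives $r\ge C^{-1}N^{-1/m}$ and points $z_1,\dots,z_n\in\R^d$ with $z_i\pm rw\in\mathcal P^1$ and $\|z_i-z_j\|_2\ge3r$ for $i\ne j$.

Let $Y_0^2=\xi\in\{0,1\}^n$ and $Y_0^1=(i,\epsilon)\in[n]\times\{-1,1\}$ be independent and uniform. Given them, let $X_0$ have law $\pi=z_i+\epsilon\xi_irw$. The state stays constant, later observations are constant, and there are no choices or costs before time $T$. At time $T$, agent $2$ selects $\xi'\in\{0,1\}^n$ and agent $1$ selects $(i',\epsilon')$. Together they define the forecast $\pi'=z_{i'}+\epsilon'\xi'_{i'}rw$. The cost is $\frac12\|\mathbf 1_{X_T}-\pi'\|_2^2\in[0,1]$, where $\mathbf 1_x$ is a coordinate vector.

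The expected cost is a constant plus $\frac12\E\|\pi-\pi'\|_2^2$. The second term vanishes when each agent repeats her observation, so it equals the loss. Moreover, $\|\pi-\pi'\|_2\ge r$ if $i'\ne i$ or $\xi'_i\ne\xi_i$.

In case 1, $\mathbb P(i'\ne i)\ge1-N/n=15/16$. In case 2, Hoeffding's inequality and a union bound show that $\xi'$ differs from $\xi$ in at most $n/4$ places with probability at most $2^N\exp(-n/8)\le1/2$. Since $i$ is independent of $(\xi,\xi')$, we get $\mathbb P(\xi_i'\ne\xi_i)\ge1/8$. In both cases the loss is at least $r^2/16$.
\end{proof}

\begin{remark}
For fixed $d$ and $T$, a loss of $\varepsilon$ thus requires order $\varepsilon^{-(d-1)/2}$ labels for agent $1$ and order $\varepsilon^{-(d-1)/2}$ bits for agent $2$ in the worst case. Theorem~\ref{thm:dp} matches the first number up to a constant and the second up to a factor $\log(1/\varepsilon)$. Case 1 also works with $\xi$ fixed at zero, so it holds in the model of \cite{source}.
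\end{remark}

\section{Discussion and Conclusions}

The second-order belief of a nested team admits no further compression that is lossless for all teams. It can, however, be replaced by an element of a finite set that depends only on the number of states and the desired accuracy. The resulting DP has the best possible error exponent, so separating the filter from the cost does not affect this exponent. Summaries by conditional expectations have a smaller exponent, whose formula changes at $d=4$.

Some questions remain open. Logarithmic gaps persist in the number of bits and in Theorem~\ref{thm:linear} for $d\ge4$. We have not optimized the dependence on $d$ or $T$, and we make no claim about the time needed to find the maps $q^p$. Finally, our lower bounds for agent $2$ use correlated sensor noises. Teams with independent noises and $d$ states at all times may admit smaller summaries.

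\begin{thebibliography}{99}

\bibitem{radner}
R.~Radner, ``Team decision problems,'' {\em Ann. Math. Statist.}, vol.~33, pp.~857--881, 1962.

\bibitem{survey}
A.~Mahajan, N.~C. Martins, M.~C. Rotkowitz, and S.~Y{\"u}ksel, ``Information structures in optimal decentralized control,'' in {\em IEEE Conference on Decision and Control}, pp.~1291--1306, 2012.

\bibitem{common}
A.~Nayyar, A.~Mahajan, and D.~Teneketzis, ``Decentralized stochastic control with partial history sharing: A common information approach,'' {\em IEEE Trans. Automat. Control}, vol.~58, pp.~1644--1658, 2013.

\bibitem{source}
A.~Dave and A.~A. Malikopoulos, ``A dynamic program for a team of two agents with nested information,'' arXiv:2103.10028, 2021.

\bibitem{xie}
Y.~Xie, J.~Dibangoye, and O.~Buffet, ``Optimally solving two-agent decentralized POMDPs under one-sided information sharing,'' in {\em International Conference on Machine Learning}, pp.~10473--10482, 2020.

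\bibitem{accessible}
A.~Dave, N.~Venkatesh, and A.~A. Malikopoulos, ``Decentralized control of two agents with nested accessible information,'' arXiv:2109.11648, 2021.

\bibitem{coding}
A.~Nayyar and D.~Teneketzis, ``On the structure of real-time encoding and decoding functions in a multiterminal communication system,'' {\em IEEE Trans. Inform. Theory}, vol.~57, pp.~6196--6214, 2011.

\bibitem{peralez}
J.~Peralez, A.~Delage, O.~Buffet, and J.~S. Dibangoye, ``Solving hierarchical information-sharing Dec-POMDPs: An extensive-form game approach,'' in {\em International Conference on Machine Learning}, 2024.

\bibitem{ais}
J.~Subramanian and A.~Mahajan, ``Approximate information state for partially observed systems,'' in {\em IEEE Conference on Decision and Control}, pp.~1629--1636, 2019.

\bibitem{kao}
H.~Kao and V.~Subramanian, ``Common information based approximate state representations in multi-agent reinforcement learning,'' in {\em International Conference on Artificial Intelligence and Statistics}, 2022.

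\bibitem{macdermed}
L.~C. MacDermed and C.~L. Isbell, ``Point based value iteration with optimal belief compression for Dec-POMDPs,'' in {\em Advances in Neural Information Processing Systems}, pp.~100--108, 2013.

\bibitem{kutay}
E.~Kutay, A.~Eryilmaz, and N.~Shroff, ``Finite-memory control of POMDPs: Fundamental limits and efficient design,'' arXiv:2611.03414, 2026.

\bibitem{dudley}
R.~M. Dudley, ``Metric entropy of some classes of sets with differentiable boundaries,'' {\em J. Approx. Theory}, vol.~10, pp.~227--236, 1974.

\bibitem{tal}
A.~Kartowsky and I.~Tal, ``Greedy-merge degrading has optimal power-law,'' {\em IEEE Trans. Inform. Theory}, vol.~65, 2019.

\bibitem{katscher}
C.~Katscher, E.~Novak, and K.~Petras, ``Quadrature formulas for multivariate convex functions,'' {\em J. Complexity}, vol.~12, 1996.

\bibitem{bronshtein}
E.~M. Bronshtein, ``$\varepsilon$-entropy of convex sets and functions,'' {\em Siberian Math. J.}, vol.~17, pp.~393--398, 1976.

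\bibitem{lecam}
L.~Le~Cam, ``Sufficiency and approximate sufficiency,'' {\em Ann. Math. Statist.}, vol.~35, pp.~1419--1455, 1964.

\bibitem{sondik}
R.~D. Smallwood and E.~J. Sondik, ``The optimal control of partially observable Markov processes over a finite horizon,'' {\em Oper. Res.}, vol.~21, pp.~1071--1088, 1973.

\bibitem{welzl}
B.~Chazelle and E.~Welzl, ``Quasi-optimal range searching in spaces of finite VC-dimension,'' {\em Discrete Comput. Geom.}, vol.~4, pp.~467--489, 1989.

\bibitem{gaillard}
P.~Gaillard and S.~Gerchinovitz, ``A chaining algorithm for online nonparametric regression,'' in {\em Conference on Learning Theory}, 2015.

\bibitem{kashin}
B.~S. Kashin, ``Diameters of some finite-dimensional sets and classes of smooth functions,'' {\em Math. USSR Izv.}, vol.~11, pp.~317--333, 1977.

\bibitem{gluskin}
A.~Yu. Garnaev and E.~D. Gluskin, ``On widths of the Euclidean ball,'' {\em Soviet Math. Dokl.}, vol.~30, pp.~200--204, 1984.

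\bibitem{siegel}
J.~W. Siegel and J.~Xu, ``Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks,'' {\em Found. Comput. Math.}, vol.~24, 2024.

\bibitem{forster}
J.~Forster, ``A linear lower bound on the unbounded error probabilistic communication complexity,'' {\em J. Comput. System Sci.}, vol.~65, pp.~612--625, 2002.

\end{thebibliography}

\section*{Appendix A - Proof of Lemma \ref{lem:pairs}}

We work in $\R^m$. Let $a,a'\in[-1,1]^m$ be supergradients of $\alpha$ at $z,z'$. Bounding $\alpha$ at the midpoint by the average of the two tangent planes gives
\begin{equation}\label{eq:gap}
e(\alpha)\le\tfrac14(a'-a)\cdot(z-z')\le\tfrac1{16}\|(z-a)-(z'-a')\|_2^2.
\end{equation}

\textit{Case $m=1$.} Sort the points and form $k=\lfloor n/2\rfloor$ disjoint pairs of consecutive points. Keep the $\lceil k/2\rceil\ge n/6$ shortest pairs. Each has length at most $2/k\le6/n$. The slope of $\alpha$ decreases by at most $2$ in total, so the first inequality in \eqref{eq:gap} gives $\sum_ee(\alpha)\le3/n$.

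\textit{Case $m=2$.} Join each point $z$ to a nearest neighbor, at distance $r_z$. If two points have the same nearest neighbor, they subtend an angle of at least $60^\circ$ there. Hence all degrees lie between $1$ and $7$, and a maximal matching has at least $n/14$ edges. We use these pairs.

For a pair $e$, let $S_e$ be the open square with diagonal $e$. It lies in the open disc with center $z$ and radius $r_z$, where $z$ is an endpoint that selected the edge. If a point lies in two such discs, their centers subtend an angle greater than $60^\circ$ at that point. Thus no point lies in more than six squares. All squares lie in $[-1,2]^2$.

By mollification, it suffices to treat smooth concave $\alpha$ with gradient in $[-1,1]^2$. Let $\lambda\ge0$ be minus its Laplacian. Then $\int_{[-1,2]^2}\lambda\le12$. Choose orthonormal coordinates in which $S_e=(0,\ell)^2$. The second derivatives satisfy $|\alpha_{11}|+|\alpha_{22}|=\lambda$ and $|\alpha_{12}|\le\lambda/2$. Pick $y_0$ with
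\[
\ell\int_0^\ell|\alpha_{11}(x,y_0)|\,dx\le\int_{S_e}|\alpha_{11}|.
\]
Then $\alpha(\cdot,y_0)$ is within $\int_{S_e}|\alpha_{11}|$ of an affine function on $[0,\ell]$. Pick $x_0$ in the same way for $\alpha_{22}$. On the closed square,
\[
|\alpha(x,y)-\alpha(x,y_0)-\alpha(x_0,y)+\alpha(x_0,y_0)|\le\int_{S_e}|\alpha_{12}|.
\]
So $\alpha$ is within $\frac32\int_{S_e}\lambda$ of an affine function there. Affine functions have zero gap, which gives $e(\alpha)\le3\int_{S_e}\lambda$. Therefore $\sum_ee(\alpha)\le3\cdot6\cdot12$.

\textit{Case $m\ge3$.} We combine the reweighting method for matchings with low crossing number \cite{welzl} with exponential weights on several scales, an idea from online learning \cite{gaillard}.

Among $k\ge2$ vectors $z-a\in[-1,2]^m$, two are within distance $Ck^{-1/m}$. By \eqref{eq:gap}, for any \emph{single} $\alpha\in\mathcal A$, any $k\ge2$ points contain a pair with
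\begin{equation}\label{eq:single}
e(\alpha)\le Ck^{-2/m}.
\end{equation}

Bronshtein's theorem \cite{bronshtein} states that a uniformly bounded, uniformly Lipschitz class of convex functions on $[0,1]^m$ can be covered by $\exp(O(\varepsilon^{-m/2}))$ balls of radius $\varepsilon$ in the supremum norm. Hence there are $2^{-j}$-nets $\mathcal A_j\subset\mathcal A$, for the supremum norm on $\mathcal P^1$, with $\ln|\mathcal A_j|\le C2^{jm/2}$ and $|\mathcal A_0|=1$.

Let $L=\lceil(2/m)\log_2n\rceil$. Form a tree whose nodes at depth $j\le L$ are the sequences $(\alpha_0,\dots,\alpha_j)$ with $\alpha_i\in\mathcal A_i$ and $\|\alpha_i-\alpha_{i-1}\|_\infty\le3\cdot2^{-i}$. Every node of depth less than $L$ has a child. For a pair $e$ and a node of depth $j$, put
\[
\bar e_j:=\big(e(\alpha_j)-6\cdot2^{-j}\big)_+.
\]
Since $|e(\alpha_j)-e(\alpha_{j-1})|\le6\cdot2^{-j}$, we have $0\le\bar e_j-\bar e_{j-1}\le12\cdot2^{-j}$. Along every branch it follows that
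\begin{equation}\label{eq:branch}
\bar e_j\le\bar e_L\le\bar e_j+12\cdot2^{-j}.
\end{equation}

We choose pairs one at a time and track a potential $\Phi$. At a leaf, $\Phi$ is the sum of $\bar e_L$ over the pairs chosen so far. At a node $v$ of depth $j<L$, let
\[
\Phi(v):=\frac1{\eta_j}\ln\sum_{w\text{ child of }v}\exp\big(\eta_j\Phi(w)\big),
\]
where $\epsilon_j:=(L-j)^{-2}$ and $\eta_j:=2^j\epsilon_j/12$. The potential of the root is at least that of any leaf. Its initial value is at most
\[
\sum_{j<L}\frac{\ln|\mathcal A_{j+1}|}{\eta_j}\le C\sum_{j<L}(L-j)^22^{j(m/2-1)}\le Cn^{1-2/m},
\]
where the last step uses $m>2$.

Given the current potentials, walk down from the root, moving from $v$ to its child $w$ with probability $\exp(\eta_j(\Phi(w)-\Phi(v)))$. Let $\bar\alpha\in\mathcal A$ be the mean of $\alpha_L$ at the leaf reached. If more than $n/2$ points are unused, \eqref{eq:single} gives an unused pair with $e(\bar\alpha)\le Cn^{-2/m}$. Choose this pair, and let $H(v)$ be the resulting increase of $\Phi(v)$. Then
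\[
H(v)=\eta_j^{-1}\ln\E_w\exp\big(\eta_jH(w)\big),
\]
where $\E_w$ refers to one step of the walk from $v$. In particular, each increase lies between the least and the greatest increase at the leaves below. By \eqref{eq:branch}, $0\le\eta_j(H(w)-\bar e_j)\le\epsilon_j\le1$. Since $\exp(x)\le1+(1+\epsilon_j)x$ on $[0,\epsilon_j]$,
\[
H(v)\le\bar e_j+(1+\epsilon_j)\E_w\big[H(w)-\bar e_j\big]\le(1+\epsilon_j)\E_wH(w).
\]
We have $\prod_j(1+\epsilon_j)<6$ and $\bar e_L\le e(\alpha_L)$, and $e(\cdot)$ is linear. So the potential of the root increases by at most $6e(\bar\alpha)\le Cn^{-2/m}$.

We can repeat this step $\lceil n/4\rceil$ times. Afterwards every leaf has potential at most $Cn^{1-2/m}$. Given $\alpha\in\mathcal A$, choose $\alpha_j\in\mathcal A_j$ within $2^{-j}$ of it. These functions form a leaf, and $e(\alpha)\le\bar e_L+8\cdot2^{-L}$ at that leaf. Since $2^{-L}\le n^{-2/m}$, summing over the chosen pairs completes the proof. \qed

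\section*{Appendix B - Proof of Theorem \ref{thm:linear}}

Let $\mathcal H$ be the span of $1,\varphi_1,\dots,\varphi_N$. With the supremum norm on $\mathcal P^1$, we claim that
\begin{equation}\label{eq:dual}
\rho(\sigma)=2\sup_{\alpha\in\mathcal A}\operatorname{dist}(\alpha,\mathcal H).
\end{equation}
The inequality $\le$ is immediate. For the converse, consider the finitely supported signed measures with the $\ell^1$ norm. Those that annihilate $\mathcal H$ and have norm $2$ are differences of two elements of $\mathcal P^2$ with the same summary. Thus integration of $\alpha$ has norm at most $\rho(\sigma)/2$ on the annihilator of $\mathcal H$. By the Hahn--Banach theorem, it agrees there with integration of a function $\chi$ with $|\chi|\le\rho(\sigma)/2$. As $\mathcal H$ is finite dimensional, $\alpha-\chi\in\mathcal H$. This proves \eqref{eq:dual}.

We must therefore estimate a Kolmogorov width. For $m=1$, the order $N^{-3/2}$ is known from the widths of Sobolev classes \cite{kashin}, and our upper bound follows the discretization method of that theory. The exponent $3/(2m)$ also occurs for $L^2$ widths of ridge functions \cite{siegel}. Our lower bound is a spectral rank argument in the spirit of \cite{forster}.

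\textit{1) Upper bound.} We use the following theorem \cite{kashin,gluskin}. For $1\le k\le M$, there is a $k$-dimensional subspace of $\R^M$ whose $\ell^\infty$ distance from every $v\in\R^M$ is at most
\begin{equation}\label{eq:kgg}
C\|v\|_2\sqrt{\ln(3M/k)/k}.
\end{equation}

Partition $[0,1]^m$ into dyadic cubes $S$ of side $\ell=2^{-j}$, with centers $z_S$. Given $\alpha\in\mathcal A$, let $\alpha^{(j)}$ be equal on each $S$ to a tangent plane of $\alpha$ at $z_S$, and let $o_S:=\sup_S|\alpha^{(j)}-\alpha|$. The tangent plane minus $\alpha$ is convex and nonnegative. Also, $S$ lies in the convex hull of the points $z_S\pm m\ell\mathbf 1_i$. Hence
\[
o_S\le\sum_{i=1}^m\big[2\alpha(z_S)-\alpha(z_S+m\ell\mathbf 1_i)-\alpha(z_S-m\ell\mathbf 1_i)\big].
\]
Each bracket is at most $2m\ell$. Along a row of cubes in direction $i$, the sum of the $i$th bracket telescopes and is at most $2m^2\ell$. There are $\ell^{1-m}$ such rows. Therefore $o_S\le C\ell$ and $\sum_So_S\le C\ell^{2-m}$, which gives $\sum_So_S^2\le C\ell^{3-m}$.

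The function $\alpha^{(j)}-\alpha^{(j-1)}$ is affine on each cube of level $j$. Expand it on each cube in the basis $1,(z-z_S)_i/\ell$. By the last estimate, its $M_j=(m+1)2^{jm}$ coefficients have Euclidean norm at most $C2^{j(m-3)/2}$. The supremum norm of any such expansion is at most $C$ times its largest coefficient in absolute value.

Let $\mathcal H$ be spanned by all functions that are affine on each cube of level $j_0$, together with the subspaces from \eqref{eq:kgg} of dimensions $k_j$ at the levels $j_0<j\le L$. If $k_j\ge M_j$, use the whole space at that level and omit its error term. Then
\[
\operatorname{dist}(\alpha,\mathcal H)\le C2^{-L}+C\sum_{j_0<j\le L}2^{j(m-3)/2}\sqrt{\frac{\ln(3M_j/k_j)}{k_j}}.
\]

Let $n\ge2$. For $m\le2$, take $j_0=\lceil(\log_2n)/m\rceil$, $L=2j_0$, and $k_j=\lceil n2^{-(j-j_0)/2}\rceil$. The term with $j=j_0+i$ is at most $Cn^{-3/(2m)}\sqrt i\,2^{-i/4}$, so the distance is at most $Cn^{-3/(2m)}$.

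For $m\ge3$, take $j_0=0$, $L=\lceil(\log_2n)/(m-1)\rceil$, and $k_j=\lceil n/L\rceil$. The distance is at most
\[
C2^{-L}+CL^22^{L(m-3)/2}n^{-1/2}\le Cn^{-1/(m-1)}\ln^2n.
\]
In both cases $\dim\mathcal H\le Cn$. Choose $n=\lfloor N/C\rfloor$ and apply \eqref{eq:dual}. The finitely many $N$ for which $n<2$ are covered by $\rho\le1$.

\textit{2) Lower bound.} Write $\rho=\rho(\sigma)$. By \eqref{eq:ridge} and \eqref{eq:dual}, the function $(\omega\cdot z-\tau)_+$ is within $2\rho$ of $\mathcal H$ when $\|\omega\|_2=1$ and $|\tau|\le1$. The same holds for all real $\tau$, because $|\omega\cdot z|\le1$ on $\mathcal P^1$ and $\mathcal H$ contains the constants. Let
\[
\psi(x):=\sum_{i=0}^{m+2}(-1)^i\binom{m+2}i(x-i)_+.
\]
This is the $m$th difference of a hat function with unit integral. It is nonzero and supported in $[0,m+2]$. Its Fourier transform satisfies $|\hat\psi(\xi)|\le\min(|\xi|,2)^m$, so $|\hat\psi(\xi)|^2\le C|\xi|^{m-1}$.

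For $K\ge1$, consider the kernel
\[
F(\omega,\tau;z):=\psi\big(K(\omega\cdot z-\tau)\big).
\]
We use uniform probability measures for $\omega$ on the unit sphere and for $z$ on $\mathcal P^1$, and Lebesgue measure for $\tau\in[-m-3,m+3]$. This interval contains the support of $F$ in $\tau$. Thus
\[
\|F\|_2^2=\|\psi\|_2^2/K,\qquad\|F\|_1=\|\psi\|_1/K.
\]
For $\chi\in L^2(\mathcal P^1)$, extended by zero, the function $\tau\mapsto\int F(\omega,\tau;z)\chi(z)\,dz$ has a Fourier transform of modulus $K^{-1}|\hat\psi(\xi/K)||\hat\chi(\xi\omega)|$. By Plancherel's theorem and polar coordinates, its squared norm, averaged over $\omega$, is at most
\[
CK^{-m-1}\iint|\xi|^{m-1}|\hat\chi(\xi\omega)|^2\,d\xi\,d\omega\le CK^{-m-1}\|\chi\|_2^2.
\]
So the integral operator with kernel $F$ has norm $\|F\|_{\mathrm{op}}\le CK^{-(m+1)/2}$.

Each $F(\omega,\tau;\cdot)$ is within $2^{m+3}K\rho$ of $\mathcal H$. Fix any $\eta>2^{m+3}K\rho$. By uniform continuity, there is a kernel $G$, piecewise constant in $(\omega,\tau)$, with $G(\omega,\tau;\cdot)\in\mathcal H$ and $|G-F|\le\eta$. Its rank is at most $N+1$, so its trace norm is at most $\sqrt{N+1}\,\|G\|_2$. Also $\|G\|_2\le C(K^{-1/2}+\eta)$. It follows that
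\begin{align*}
\frac{\|\psi\|_2^2-\eta\|\psi\|_1}K&\le\langle F,G\rangle\le\sqrt{N+1}\,\|G\|_2\|F\|_{\mathrm{op}}\\
&\le C\sqrt N\,(K^{-1/2}+\eta)K^{-(m+1)/2}.
\end{align*}
Hence either $\eta\ge\|\psi\|_2^2/(2\|\psi\|_1)$ or
\[
K^{-1/2}+\eta\ge C^{-1}K^{(m-1)/2}N^{-1/2}.
\]
There is $C_0\ge1$, depending only on $d$, such that $K^{-1/2}$ is at most half of the right side whenever $K\ge C_0N^{1/m}$. For such $K$, letting $\eta$ decrease to $2^{m+3}K\rho$ gives
\[
\rho\ge C^{-1}K^{-1}\min\big\{1,\;K^{(m-1)/2}N^{-1/2}\big\}.
\]
The choice $K=C_0N^{1/m}$ yields $\rho\ge C^{-1}N^{-3/(2m)}$. For $m\ge3$, the choice $K=C_0N^{1/(m-1)}$ yields $\rho\ge C^{-1}N^{-1/(m-1)}$. \qed

\end{document}
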